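\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{{\rm e}}
\newcommand{\bn}{{\bf n}}
\newcommand{\detR}{\det\nolimits_R}

\title{On the exact distribution of the cycle maximum of queues in series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the distribution of the cycle maximum of the total number of customers in $J$ exponential single-server queues in series with Poisson input. For $J\geq2$ it differs from that of the birth-death process supplied by Norton's theorem. We show that for every level $N$ and all rates, stable or not, it is given exactly in terms of Toeplitz determinants of order $J+1$, built from the roots of a polynomial equation $P(w)=q$. For each $N$ and all but finitely many arrival rates, the expression reduces to an explicit finite sum. The same determinants give the distribution of the maximum over a time interval for an initially empty network, and that of the number of customers blocked when the population is limited to $N$.

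We show that the decay rate in time of the probability of no overflow is determined by the $J+1$ roots with largest real part. For a stable network and sufficiently large $N$ we expand this rate in normalising constants of closed networks that contain $k$ copies of each queue. For fixed $J$ we obtain its heavy-traffic limit.
\end{abstract}

\section{Introduction}
A buffer of size $N$ that is shared by the queues of a network overflows during a busy cycle precisely when the cycle maximum $\mathbf Y$ of the total number of customers exceeds $N$. In \cite{Boucherie} the distribution of $\mathbf Y$ is expressed in normalising constants of closed networks, by identifying the total number of customers with the birth-death process of Norton's theorem. That process has the correct equilibrium distribution, but in general it only approximates the transient behaviour (\cite{Angius}), and the expression in \cite{Boucherie} fails already for two queues in series and $N=1$. This paper asks whether an exact expression exists, and what part the normalising constants play in it. We answer this question for any number $J$ of exponential single-server queues in series with Poisson input.

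For these queues $\PP(\mathbf Y>N)$ is a standard test case in rare-event simulation (\cite{PW,GK}). The available results concern stable networks as $N\to\infty$. They give the logarithmic decay rate (\cite{GK}) and the order of magnitude up to constant factors (\cite{Blanchet,BLS}). The closest work is \cite{Sezer2,Sezer}, where an explicit hitting probability of a limiting random walk is shown to approximate the overflow probability, from a region of initial states, with exponentially small relative error. For $J\geq2$ and general $N$ we are not aware of an exact expression, other than as the solution of a linear system with $\binom{N+J}{J}$ states.

Our starting point is the connection between the cycle maximum and blocking that is emphasised in \cite{Boucherie}. Limit the population to $N$, and give weight $\theta$ to each blocked customer. Up to an explicit factor, the weighted process is a closed cyclic network with one extra queue, whose service rate is $\theta$ times the arrival rate. The cycle maximum is the degenerate case $\theta=0$. A closed cyclic network is a totally asymmetric exclusion process on a ring, so that the Bethe ansatz applies. Determinantal transition probabilities are known for queues in series without a population limit (\cite{RS,DW}), and on the ring both for particle-dependent rates (\cite{PP}) and, as sums over roots of a polynomial, for equal rates (\cite{BL}). Lemma \ref{Lem:kernel} is a version of these formulas that includes $\theta=0$. The contribution of this paper is the reduction just described and the results on maxima that follow from it. Theorems \ref{Thm:det} and \ref{Thm:sum} give the distribution of $\mathbf Y$, the first for all rates and the second, as a finite sum, for all but finitely many arrival rates. Theorem \ref{Thm:time} gives the distribution of the maximum over $[0,t]$ for an initially empty network.

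The probability that the maximum over $[0,t]$ is at most $N$ decays exponentially in $t$. Theorem \ref{Thm:rate} identifies the decay rate for all arrival and service rates. The proof applies the Perron-Frobenius theorem to an exterior power, an idea from total positivity (\cite{GaKr}; see \cite{Karp} for cyclic shifts). For stable networks and large $N$, Theorem \ref{Thm:series} expresses this rate through convergent series, of the type found in \cite{DL} for the current on a homogeneous ring. Their first terms contain the normalising constants of Norton's theorem, and their $k$-th terms those of the network with $k$ copies of each queue. Theorem \ref{Thm:heavy} gives the heavy-traffic limit for fixed $J$.

Section \ref{sec:2} derives the exact distributions. Section \ref{sec:3} studies the decay rate. Section \ref{sec:4} works out special cases and compares them with the birth-death process.

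\section{The distribution of the maximum}\label{sec:2}
\subsection{Queues in series}
Customers arrive in a Poisson process with rate $\lambda>0$ and visit queues $1,\ldots,J$ in this order. Queue $j$ has one server and exponential service times with rate $\mu_j>0$. The queue-length process $(X(t),~t\geq0)$ has states $\bn=(n_1,\ldots,n_J)$, and $|\bn|=\sum_jn_j$. Stability is not assumed, and rates may coincide. We write
\[
\mu_0=\lambda,\qquad \Lambda=\mu_0+\cdots+\mu_J,\qquad \Pi=\mu_0\cdots\mu_J .
\]
A cycle starts with an arrival to the empty network. The cycle maximum $\mathbf Y$ is the supremum of $|X(t)|$ until the network is next empty, which may be never. Let $\mathbf M(t)=\max_{0\leq s\leq t}|X(s)|$.

The normalising constants of the corresponding closed networks and their generating function are
\[
\Psi(n)=\sum_{|\bn|=n}\prod_{j=1}^J\mu_j^{-n_j},\qquad H(w)=\sum_{n\geq0}\Psi(n)w^n=\prod_{j=1}^J\frac{\mu_j}{\mu_j-w}.
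\]
The cycle maximum $\widehat{\mathbf Y}$ of the birth-death process in Norton's theorem satisfies, see \cite{Boucherie},
\begin{equation}
\PP(\widehat{\mathbf Y}\leq N)=1-\left[\sum_{i=0}^N\frac{1}{\Psi(i)\lambda^i}\right]^{-1}.\label{eq:Norton}
\end{equation}
For $N=1$ this equals $(1+\sum_{j=1}^J\lambda/\mu_j)^{-1}$. However, $\mathbf Y\leq1$ means that the first customer leaves before the second arrives, which has probability $\prod_{j=1}^J(1+\lambda/\mu_j)^{-1}$. The two values differ whenever $J\geq2$.

Throughout, $N\geq1$, $0\leq\theta<1$ and $0^0=1$. In the \emph{limited network} $(X_N(t),~t\geq0)$, an arrival that finds $N$ customers is blocked and lost. Let $\mathbf K(t)$ be the number of customers blocked in $[0,t]$, and $\mathbf K$ the number blocked in a cycle. The two networks agree until the first blocking, so that
\begin{equation}
\EE\,\theta^{\mathbf K}=\PP(\mathbf Y\leq N),\qquad \EE\,\theta^{\mathbf K(t)}=\PP(\mathbf M(t)\leq N),\qquad\mbox{if }\theta=0.\label{eq:zero}
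\end{equation}
Let $Q$ be the generator of $X_N$, with $(1-\theta)\lambda$ subtracted from the diagonal at the states with $|\bn|=N$. Then $\e^{tQ}(\bn,\bn')=\EE_{\bn}[\theta^{\mathbf K(t)};X_N(t)=\bn']$. The matrix $Q$ is irreducible, and its eigenvalues have negative real parts. Put $p(t)=\e^{tQ}({\bf 0},{\bf 0})$. The idle period that follows $k$ busy periods contributes $\lambda^{-1}(\EE\,\theta^{\mathbf K})^k$ to $\int_0^\infty p(t)dt$. Summation over $k\geq0$ gives
\begin{equation}
\EE\,\theta^{\mathbf K}=1-\left[\lambda\int_0^\infty p(t)\,dt\right]^{-1}.\label{eq:renewal}
\end{equation}

\subsection{A determinant formula for the cycle maximum}
In the limited network, let $D_0(t)$ count the admitted customers and $D_j(t)$ the departures from queue $j$, with initial values such that queue $j$ has length $D_{j-1}(t)-D_j(t)$. The vector $D(t)$ takes values in
\[
\mathcal A=\{x\in\mathbb Z^{J+1}:x_J+N\geq x_0\geq x_1\geq\cdots\geq x_J\}.
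\]
The kernel $p_t(x,y)=\EE_x[\theta^{\mathbf K(t)};D(t)=y]$ equals $\e^{t\mathcal L}(x,y)$ for the bounded operator
\begin{equation}
\mathcal Lf(x)=\sum_{i=0}^J\mu_if(x+e_i)-\Lambda f(x),\qquad x\in\mathcal A,\label{eq:L}
\end{equation}
where $e_0,\ldots,e_J$ are the unit vectors, and the following boundary convention applies. If $i\geq1$ and $x_i=x_{i-1}$, then $f(x+e_i)$ is read as $f(x)$. If $x_0=x_J+N$, then $f(x+e_0)$ is read as $\theta f(x)$. For $\theta>0$, a comparison of generators shows that $\e^{(1-\theta)\lambda t}\theta^{y_0-x_0}p_t(x,y)$ is the kernel of the closed cyclic network with $N$ customers and service rates $\theta\lambda,\mu_1,\ldots,\mu_J$.

Define the polynomials
\[
P(w)=w^N(w-\theta\lambda)\prod_{j=1}^J(\mu_j-w),\qquad A_i(w)=\prod_{j=i+1}^J(w-\mu_j),\qquad B_i(w)=\prod_{j=1}^i(w-\mu_j),
\]
for $i=0,\ldots,J$. The degree of $P$ is $d=N+J+1$. For $\theta=0$ we have $P(w)=\mu_1\cdots\mu_J\,w^{N+1}/H(w)$.

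\begin{Lemma}\label{Lem:boundary}
Let $q\neq0$. Let $\Phi(h_0,\ldots,h_J)$ be an alternating multilinear form on Laurent polynomials in $w$ that depends only on their classes modulo $P-q$. Then
\[
f(x)=\prod_{i=0}^J\mu_i^{-x_i}\;\Phi(w^{x_0}A_0,\ldots,w^{x_J}A_J),\qquad x\in\mathbb Z^{J+1},
\]
agrees with the boundary convention, so that \eqref{eq:L} holds with the actual values $f(x+e_i)$.
\end{Lemma}
{\bf Proof} The difference $\mu_if(x+e_i)-af(x)$ is obtained from $f(x)$ by multiplying argument $i$ of $\Phi$ by $w-a$. If $i\geq1$, $x_i=x_{i-1}$ and $a=\mu_i$, arguments $i$ and $i-1$ become equal. If $i=0$, $x_0=x_J+N$ and $a=\theta\lambda$, argument $0$ becomes $(-1)^JPw^{x_J}$, which is congruent to $(-1)^Jq$ times argument $J$. In both cases the difference vanishes. \hfill$\Box$\\

For $q\neq0$ and a function $h$ that is holomorphic away from the zeros of $P$, let $\langle h\rangle$ be the sum of the residues of $h/(P-q)$ at the zeros of $P-q$. If these zeros are simple, then
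\[
\langle h\rangle=\sum_{w:P(w)=q}\frac{h(w)}{P'(w)}.
\]
Note that $\langle Ph\rangle=q\langle h\rangle$. We may write $\langle h\rangle$ as an integral over a large circle minus integrals over small circles around the zeros of $P$. Hence it is holomorphic in $q\neq0$, and expansion of $q/(P-q)$ in a geometric series on each circle gives
\begin{equation}
q\langle h\rangle=\sum_{k\in\mathbb Z}q^{-k}\oint h(w)P(w)^k\frac{dw}{2\pi{\rm i}},\label{eq:Laurent}
\end{equation}
where the contour encloses all zeros of $P$. We write $[q^k]$ for the coefficient of $q^k$ in a Laurent series.

\begin{Lemma}\label{Lem:kernel}
For $x,y\in\mathcal A$,
\[
p_t(x,y)=\e^{-\Lambda t}\prod_{i=0}^J\mu_i^{y_i-x_i}\;[q^0]\det\Big(q\big\langle\e^{tw}w^{x_i-y_j-1}A_i/A_j\big\rangle\Big)_{i,j=0}^J.
\]
\end{Lemma}
{\bf Proof} Fix $y$ and denote the right-hand side by $f_t(x)$. Differentiation row by row and Lemma \ref{Lem:boundary} give $\partial_tf_t=\mathcal Lf_t$ on $\mathcal A$. As $f_t(x)$ is entire in $t$ and $\mathcal L$ has finitely many entries in each row, $f_t(x)=\sum_rt^r\mathcal L^rf_0(x)/r!$. It remains to show that $f_0(x)=1\{x=y\}$.

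By \eqref{eq:Laurent}, the constant term of the determinant at $t=0$ is
\[
\sum_{k_0+\cdots+k_J=0}\det\big(E_{k_i}(i,j)\big),\qquad E_k(i,j)=\oint w^{x_i-y_j-1}P^k\frac{A_i}{A_j}\frac{dw}{2\pi{\rm i}}.
\]
If $k\geq1$, then $P^kA_i/A_j$ is a polynomial divisible by $w^N$. Thus $E_k(i,j)\neq0$ requires $x_i+N\leq y_j$, and hence $x_J\leq y_J$. If $k\leq-1$, the integrand is a rational function of degree at most $x_0-y_J-1-d+J\leq x_J-y_J-2$, so that $E_k(i,j)\neq0$ requires $x_J>y_J$. A non-zero vector $(k_0,\ldots,k_J)$ with sum $0$ has entries of both signs, and its determinant therefore has a zero row. Only $\det(E_0(i,j))$ remains.

In the same way, $E_0(i,j)=0$ if $i\leq j$ and $x_i>y_j$, and also if $x_i-i<y_j-j$. If $x_0>y_0$, row $0$ vanishes. If $x_0<y_0$, column $0$ vanishes. If $x_0=y_0$, column $0$ is $(1,0,\ldots,0)$, and we repeat the argument after deleting row and column $0$. Hence $\det(E_0(i,j))=1\{x=y\}$. \hfill$\Box$\\

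For $r,m\in\mathbb Z$, define
\[
g_r(t,q)=\big\langle w^{N+J-1+r}(w-\theta\lambda)\e^{tw}\big\rangle,\qquad T_m(t,q)=\det\big(g_{j-i-m}(t,q)\big)_{i,j=0}^J.
\]
\begin{Theorem}\label{Thm:det}
For all $J,N\geq1$, all positive rates and $0\leq\theta<1$,
\begin{equation}
\EE\,\theta^{\mathbf K}=1-\left[\lambda\sum_{m=0}^\infty\Pi^m\int_0^\infty\e^{-\Lambda t}\,[q^0]T_m(t,q)\,dt\right]^{-1}.\label{eq:det}
\end{equation}
For $\theta=0$ this is $\PP(\mathbf Y\leq N)$.
\end{Theorem}
{\bf Proof} For Laurent polynomials $h_0,\ldots,h_J$, write
\[
\{h_0,\ldots,h_J\}=\det\Big(\big\langle w^{N+J-i}(w-\theta\lambda)\e^{tw}h_j\big\rangle\Big)_{i,j=0}^J.
\]
Take $x=0$ in Lemma \ref{Lem:kernel}, and use $q\langle h\rangle=\langle Ph\rangle$ and $P/A_j=(-1)^Jw^N(w-\theta\lambda)B_j$. The signs cancel, as $J(J+1)$ is even. Since $A_i$ is monic of degree $J-i$, row operations replace it by $w^{J-i}$. Thus
\begin{equation}
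p_t(0,y)=\e^{-\Lambda t}[q^0]\{u_{0,y_0},\ldots,u_{J,y_J}\},\qquad u_{j,a}=\mu_j^aw^{-a-1}B_j.\label{eq:empty}
\end{equation}
For $y=(m,\ldots,m)$, column operations replace $B_j$ by $w^j$, which gives
\begin{equation}
p_t(0,(m,\ldots,m))=\e^{-\Lambda t}\,\Pi^m\,[q^0]T_m(t,q),\qquad m\in\mathbb Z.\label{eq:diag}
\end{equation}
These terms are non-negative, vanish for $m<0$, and sum to $p(t)$. The result follows from \eqref{eq:renewal}. \hfill$\Box$

\subsection{A finite sum for the cycle maximum}
The sum and the integrals in \eqref{eq:det} may be evaluated by residues; see \cite{Prolhac} for the relation between such integrals and sums over eigenvalues on the homogeneous ring. For $q\neq0$, let $W$ denote a selection of $J+1$ of the $d$ zeros of $P-q$, counted with multiplicity, and let $Z$ denote the remaining $N$ zeros. Put $\Lambda_W=\sum_{w\in W}w$ and $\Pi_W=\prod_{w\in W}w$. The sum and product of all zeros give
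\begin{equation}
\gamma_W:=\Lambda-\Lambda_W=(1-\theta)\lambda+\sum_{z\in Z}z,\qquad q=\Pi_W\prod_{z\in Z}(-z).\label{eq:Vieta}
\end{equation}
If the zeros are simple, put
\[
\sigma_W=\sum_{w\in W}\frac{q}{wP'(w)},\qquad \omega_W=\prod_{w\in W}\frac{1-\theta\lambda/w}{\prod_{z\in Z}(1-z/w)}.
\]
\begin{Definition}[Bethe solution]
A pair $(q,W)$ with $q\neq0$ is a Bethe solution if $\Pi_W=\Pi$. The parameters are regular if, for every Bethe solution, the zeros of $P-q$ are simple and $\sigma_W\neq0$. In that case we write $c_W=\omega_W/\sigma_W$.
\end{Definition}

Let $R$ be the monic polynomial with zeros $W$. Let $\detR$ be the determinant on the space $\mathbb C[w]/(R)$ of dimension $J+1$, normalised by $\detR(w^J,\ldots,w,1)=1$. As $R(0)\neq0$, it is also defined for Laurent polynomials. Put
\[
f_W(x)=\prod_{i=0}^J\mu_i^{-x_i}\;\detR(w^{x_0}A_0,\ldots,w^{x_J}A_J).
\]
\begin{Lemma}\label{Lem:eigen}
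For a Bethe solution, $f_W$ depends only on the queue lengths $n_j=x_{j-1}-x_j$, $f_W({\bf 0})=1$, and $Qf_W=-\gamma_Wf_W$. In particular, ${\rm Re}\,\gamma_W>0$.
\end{Lemma}
{\bf Proof} Multiplication by $w$ on $\mathbb C[w]/(R)$ has determinant $\Pi_W=\Pi$ and trace $\Lambda_W$. The determinant shows that $f_W$ is invariant under addition of $(1,\ldots,1)$ to $x$. The trace shows that $\sum_i\mu_if_W(x+e_i)=\Lambda_Wf_W(x)$. As $R$ divides $P-q$, Lemma \ref{Lem:boundary} gives $\mathcal Lf_W=-\gamma_Wf_W$, and $\mathcal L$ acts as $Q$ on functions of the queue lengths. Finally, $f_W({\bf 0})=1$ because $A_i$ is monic of degree $J-i$. \hfill$\Box$

\begin{Theorem}\label{Thm:sum}
For fixed $N$, $\mu_1,\ldots,\mu_J$ and $\theta\lambda$, the parameters are regular for all but finitely many $\lambda$. For regular parameters there are $\binom{N+J}{J}$ Bethe solutions, and, with sums over these solutions,
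\begin{equation}
p(t)=\sum c_W\e^{-\gamma_Wt},\qquad \EE\,\theta^{\mathbf K}=1-\left[\sum\frac{\lambda c_W}{\gamma_W}\right]^{-1}.\label{eq:sum}
\end{equation}
In particular, for $\theta=0$ and regular parameters,
\begin{equation}
\PP(\mathbf Y\leq N)=1-\left[\sum\frac{\lambda}{\sigma_W\big(\lambda+\sum_{z\in Z}z\big)}\prod_{w\in W}\prod_{z\in Z}\frac{w}{w-z}\right]^{-1}.\label{eq:Y}
\end{equation}
\end{Theorem}
{\bf Proof} As $q\to\infty$, all zeros satisfy $|w|\sim|q|^{1/d}$, so that $|\Pi_W|\sim|q|^{(J+1)/d}$ and $\sigma_W\to(J+1)/d$. As $q\to0$, each $\Pi_W$ tends to $0$ or $\theta\Pi$.

The product of $\sigma_W$ over all selections is symmetric in the zeros. It is therefore a rational function of $q$, and it has a non-zero limit at infinity. Hence there are only finitely many pairs $(q,W)$ for which $P-q$ has a multiple zero or $\sigma_W=0$. With $\theta\lambda$ fixed, $P$ does not depend on $\lambda$, and each such pair satisfies $\Pi_W=\Pi$ for at most one $\lambda$. This proves the first claim.

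Now assume regularity. The product $\prod_W(\Pi_W-\Pi)$ is a polynomial in $q$ of degree $\binom{d}{J+1}(J+1)/d=\binom{N+J}{J}$ that does not vanish at $0$. A simple zero satisfies $dw/dq=1/P'(w)$, so that
\begin{equation}
q\,\frac{d\Pi_W}{dq}=\sigma_W\Pi_W.\label{eq:deriv}
\end{equation}
Each Bethe solution is thus a simple zero of one factor, which gives their number.

If $P-q$ has simple zeros, the Cauchy-Binet formula writes $T_m$ as a sum over selections. Each term contains two Vandermonde determinants, with product $\prod(w-w')$ over ordered pairs of distinct $w,w'\in W$. This product cancels against the same factors in $\prod_{w\in W}P'(w)$, leaving
\begin{equation}
T_m(t,q)=\sum_W\omega_W\e^{t\Lambda_W}\Pi_W^{-m}.\label{eq:CB}
\end{equation}
Consider the single-valued function
\[
F(q)=\sum_W\omega_W\e^{t\Lambda_W}\frac{\Pi_W}{\Pi_W-\Pi}.
\]
On a large circle $F=\sum_{m\geq0}\Pi^mT_m$. On a small circle around $0$ we have $F=-\sum_{m<0}\Pi^mT_m$, because $\theta<1$. Both series converge uniformly. By \eqref{eq:diag}, the integral of $F(q)/(2\pi{\rm i}q)$ equals $\e^{\Lambda t}p(t)$ over the large circle and $0$ over the small circle.

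The points $q\neq0$ at which $P-q$ has a multiple zero are removable singularities of $F$. To see this, regard the $d$ zeros as independent non-zero variables. Where no $\Pi_W$ equals $\Pi$, the product of $F$ and their Vandermonde determinant is holomorphic and antisymmetric, so that $F$ itself is holomorphic. By regularity this covers the points in question.

The remaining singularities between the circles come from Bethe solutions. By \eqref{eq:deriv}, each contributes the residue $c_W\e^{t\Lambda_W}$ to $F(q)/q$. This proves the expression for $p(t)$. By Lemma \ref{Lem:eigen} it may be integrated term by term in \eqref{eq:renewal}. \hfill$\Box$

\subsection{The maximum over a time interval}
The cycle maximum involves the coefficient of $q^0$ in $T_m$. The maximum over $[0,t]$ involves the next coefficient.
\begin{Theorem}\label{Thm:time}
Let the network be empty at time $0$. For all $J,N\geq1$, all positive rates and $0\leq\theta<1$,
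\begin{equation}
\EE\,\theta^{\mathbf K(t)}=(1-\theta)\lambda^N\e^{-\Lambda t}\sum_{m\in\mathbb Z}\Pi^{m+1}[q^1]T_m(t,q).\label{eq:time}
\end{equation}
For regular parameters, with the sum over the Bethe solutions,
\begin{equation}
\EE\,\theta^{\mathbf K(t)}=(1-\theta)\sum c_W\e^{-\gamma_Wt}\prod_{z\in Z}\Big(-\frac{\lambda}{z}\Big).\label{eq:timesum}
\end{equation}
For $\theta=0$ these are expressions for $\PP(\mathbf M(t)\leq N)$.
\end{Theorem}
{\bf Proof} We first sum \eqref{eq:empty} over $y$, by telescoping as for current distributions (\cite{RS}). For $j\geq1$ put $v_{j,a}=\mu_j^aw^{-a}B_{j-1}$. Then $v_{j,a}-v_{j,a+1}=u_{j,a}$, and $v_{j,a+1}$ is a non-zero multiple of $u_{j-1,a}$. Fix $y_0$, and consider the exterior product $\Omega_k(a)=u_{0,y_0}\wedge v_{1,a}\wedge\cdots\wedge v_{k,a}$. In $\Omega_{k-1}(a)\wedge v_{k,a+1}$ we may replace $v_{j,a}$ by $v_{j,a+1}$, successively for $j=k-1,\ldots,1$. Hence, for $k\geq1$,
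\[
\Omega_k(a)-\Omega_k(a+1)=\Omega_{k-1}(a)\wedge u_{k,a},\qquad\Omega_k(y_0+1)=0.
\]
By induction, $\Omega_k(a)$ is the sum of $u_{0,y_0}\wedge\cdots\wedge u_{k,y_k}$ over $y_0\geq y_1\geq\cdots\geq y_k\geq a$. Take $k=J-1$ and $a=y_J=m$, and then sum over $y_0=m,\ldots,m+N$. With $S(w)=\sum_{n=0}^N(\lambda/w)^n$, we obtain for all $m\in\mathbb Z$
\begin{equation}
\EE[\theta^{\mathbf K(t)};D_J(t)=m]=\e^{-\Lambda t}\Pi^m[q^0]T_m^*,\qquad T_m^*=\{w^{-m-1}S,\,w^{-m},\ldots,w^{J-m-2},\,w^{-m-1}A_0\}.\label{eq:star}
\end{equation}

The Cauchy-Binet formula gives \eqref{eq:CB} for $T_m^*$, with the additional factor
\[
\chi_W=\frac{\detR(S,w,\ldots,w^{J-1},A_0)}{\detR(1,w,\ldots,w^J)},
\]
which is a symmetric Laurent polynomial in the elements of $W$. As \eqref{eq:star} vanishes for $m<0$, the residue argument of Theorem \ref{Thm:sum} applies unchanged. For regular parameters it gives $\EE\,\theta^{\mathbf K(t)}=\sum c_W\chi_W\e^{-\gamma_Wt}$.

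We next evaluate $\chi_W$ at a Bethe solution. Let $(h)_k$ denote the coefficient of $w^k$ in the remainder of $h$ modulo $R$. Then $\chi_W=(S)_0-A_0(0)(S)_J$. Since $R(0)=(-1)^{J+1}\Pi=-\lambda A_0(0)$, we have $(wS)_0=\lambda A_0(0)(S)_J$. Therefore
\[
\chi_W=\big((1-w/\lambda)S\big)_0=\big(\lambda^Nw^{-N}-w/\lambda\big)_0=\lambda^N(w^{-N})_0.
\]
As $P\equiv q$ modulo $R$, the remainder of $qw^{-N}$ is $(-1)^J((w-\theta\lambda)A_0-R)$, whose constant term is $(1-\theta)\Pi$. Thus $\chi_W=(1-\theta)\lambda^N\Pi/q$, and \eqref{eq:timesum} follows from \eqref{eq:Vieta}.

Finally, $\sum c_W\e^{t\Lambda_W}/q$ is the sum of the residues of $F(q)/q^2$ between the two circles, which equals $\sum_{m\in\mathbb Z}\Pi^m[q^1]T_m$. This proves \eqref{eq:time} for regular parameters. If $\lambda$ varies slightly with $\theta\lambda$ fixed, the same circles may be used and both sides are continuous in $\lambda$. Hence \eqref{eq:time} holds for all parameters. \hfill$\Box$\\

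The order of the determinants does not depend on $N$. This has the following consequence, although the number of states grows exponentially when $J$ and $N$ grow together.
\begin{Corollary}\label{Cor:cost}
For an initially empty network, $\PP(\mathbf M(t)\leq N)$ can be computed to within $\epsilon$ by a number of arithmetic operations that is polynomial in $J$, $N$, $\Lambda t$ and $\log(1/\epsilon)$.
\end{Corollary}
{\bf Proof} Take $\theta=0$. By uniformisation, the coefficient of $t^r$ in $\e^{\Lambda t}\PP(\mathbf M(t)\leq N)$ lies in $[0,\Lambda^r/r!]$, so that $O(\Lambda t+\log(1/\epsilon))$ coefficients suffice. At most $r$ customers leave in $r$ steps, so by \eqref{eq:star} this coefficient is $\sum_{m=0}^r\Pi^m[t^rq^0]T_m^*$. Up to order $t^r$, the entries of $T_m^*$ are linear combinations of $\langle w^n\rangle$ with $|n|=O(N+J+r)$. These are Laurent polynomials in $q$ with exponents between $-|n|$ and $|n|$. They follow recursively from $\langle w^nP\rangle=q\langle w^n\rangle$, with $\langle w^n\rangle=0$ for $0\leq n<d-1$ and $\langle w^{d-1}\rangle=(-1)^J$. The truncated determinants are then found by interpolation in $t$ and $q$. \hfill$\Box$

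\section{Limit theorems}\label{sec:3}
The maximum over $k$ cycles is at most $N$ with probability $\PP(\mathbf Y\leq N)^k$. This section considers the counterpart in continuous time, the exponential decay of $\PP(\mathbf M(t)\leq N)$. We first identify the Bethe solution that governs the decay, and then evaluate it in two regimes.

\subsection{The decay rate}
\begin{Theorem}\label{Thm:rate}
Let the rates be positive and $0\leq\theta<1$. For $q>0$, let $W(q)$ consist of the $J+1$ zeros of $P-q$ with largest real parts. This selection is unique, $\Pi_{W(q)}>0$, and $\log\Pi_{W(q)}$ is a convex non-decreasing function of $\log q$. There is exactly one $q>0$ with $\Pi_{W(q)}=\Pi$. For this $q$ and $W=W(q)$, the function $f_W$ is positive, and there is a constant $C>0$ such that
\[
\lim_{t\to\infty}\e^{\gamma_Wt}\,\EE_{\bn}\theta^{\mathbf K(t)}=Cf_W(\bn),\qquad|\bn|\leq N.
\]
\end{Theorem}
{\bf Proof} List the zeros of $P$ as $(a_0,\ldots,a_{d-1})=(\mu_J,\ldots,\mu_1,0,\ldots,0,\theta\lambda)$, and put $b_r=\prod_{k<r}(w-a_k)$. Then $b_0,\ldots,b_{d-1}$ is a basis of $V=\mathbb C[w]/(P-q)$, and
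\[
wb_r=a_rb_r+b_{r+1},\qquad b_d\equiv(-1)^Jq\,b_0,\qquad b_{J-i}=A_i.
\]
Give $\bigwedge^{J+1}V$ the basis $b_{r_0}\wedge\cdots\wedge b_{r_J}$, $d>r_0>\cdots>r_J\geq0$. Let $G_\times$ be the operator that multiplies all factors by $w$, and $G_+$ the sum of the $J+1$ terms in which one factor is multiplied by $w$. Their eigenvalues are the $\Pi_W$ and the $\Lambda_W$, respectively, over all selections. Since
\[
b_d\wedge b_{r_1}\wedge\cdots\wedge b_{r_J}=q\;b_{r_1}\wedge\cdots\wedge b_{r_J}\wedge b_0,
\]
the entries of both matrices are polynomials in $q$ with non-negative coefficients.

The off-diagonal entries of $G_+$ move one of $J+1$ particles forward to a vacant neighbouring site on a ring with $d>J+1$ sites. Hence $G_+$ is irreducible. By the Perron-Frobenius theorem it has a single eigenvalue of largest real part, which is algebraically simple and has a positive left eigenvector. So $W(q)$ is unique. For $W=W(q)$, the form $\detR$ defines a linear functional on $\bigwedge^{J+1}V$. It is a left eigenvector of $G_+$ with eigenvalue $\Lambda_W$, and equals $1$ on $b_J\wedge\cdots\wedge b_0$. It is therefore positive on all basis vectors.

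The same functional is a left eigenvector of $G_\times$ with eigenvalue $\Pi_W\neq0$. As the eigenvector is positive, $\Pi_{W(q)}$ is the spectral radius of $G_\times$. It is thus the limit of the $n$-th root of the sum of the entries of $G_\times^n$. This sum is a polynomial in $q$ with non-negative coefficients, which gives convexity and monotonicity (the argument is from \cite{Kingman}). The spectral radius tends to $\theta\Pi<\Pi$ as $q\downarrow0$, and to $\infty$ as $q\to\infty$. It therefore takes the value $\Pi$ exactly once.

Take this $q$, and let $x\in\mathcal A$ have $x_J=0$ and queue lengths $\bn$. The product $w^{x_0}A_0\wedge\cdots\wedge w^{x_J}A_J$ is built from $A_0$ in $J$ steps: step $i$ multiplies all factors present by $w^{n_i}$ and appends $A_i$. By induction, the result of step $i$ is a non-negative combination of products $b_{r_0}\wedge\cdots\wedge b_{r_i}$ with
\[
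J+n_1+\cdots+n_i\geq r_0>\cdots>r_i\geq J-i .
\]
As $J+|\bn|<d$, the final result is a non-negative combination of basis vectors, so that $f_W(\bn)\geq0$. By Lemma \ref{Lem:eigen}, $f_W$ is a non-negative eigenvector of the irreducible matrix $Q$. It is thus the Perron-Frobenius eigenvector, which gives positivity and the limit. \hfill$\Box$\\

For $\theta=0$ we denote this decay rate by $\gamma(N)$. By \eqref{eq:zero} and \eqref{eq:Vieta},
\[
\gamma(N)=-\lim_{t\to\infty}\frac1t\log\PP(\mathbf M(t)\leq N)=\lambda+z_1+\cdots+z_N,
\]
where $z_1,\ldots,z_N$ are the $N$ solutions of $z^{N+1}=sH(z)$ with smallest real parts, and $s=q/(\mu_1\cdots\mu_J)$ is the unique positive number with $s=\lambda\prod_k(-z_k)$. Its evaluation requires only a monotone search in $s$ and the zeros of a polynomial of degree $N+J+1$.

\subsection{Expansion in normalising constants}
Let $\Psi_k(n)$ be the coefficient of $w^n$ in $H(w)^k$. It is the normalising constant of a closed network with $n$ customers and $k$ copies of each queue, and $\Psi_1=\Psi$. Let $\mu_*=\min\{\mu_1,\ldots,\mu_J\}$, and let $\xi_N\in(0,\mu_*)$ solve $\sum_{j=1}^J\xi_N/(\mu_j-\xi_N)=N+1$.
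\begin{Theorem}\label{Thm:series}
Let $0<\xi<\xi_N$ and $s=\xi^{N+1}/H(\xi)$. The series below converge, and if
\begin{equation}
\lambda=\xi\exp\Big(-\sum_{k=1}^\infty\frac{s^k}{k}\Psi_k\big(k(N+1)\big)\Big),\label{eq:lambda}
\end{equation}
then
\begin{equation}
\gamma(N)=\lambda-\xi+\sum_{k=1}^\infty\frac{s^k}{k}\Psi_k\big(k(N+1)-1\big).\label{eq:gamma}
\end{equation}
Every $\lambda\in(0,\mu_*)$ is of the form \eqref{eq:lambda} for all sufficiently large $N$.
\end{Theorem}
{\bf Proof} Take $\theta=0$ and $q=P(\xi)=\mu_1\cdots\mu_Js$. The polynomial $P$ has a positive derivative on $(0,\xi_N)$. On the circle $|w|=\xi_N$ and on the line ${\rm Re}\,w=\xi_N$ we have $|P(w)|\geq P(\xi_N)>q$. By continuity from $q=0$, there are $N+1$ zeros of $P-q$ inside the circle and $J$ zeros to the right of the line. If $\xi\leq{\rm Re}\,w\leq\xi_N$, then $|P(w)|\geq P({\rm Re}\,w)\geq q$, with equality throughout only at $w=\xi$. Hence, for $W=W(q)$, the zeros inside the circle are $\xi$ and the elements of $Z$.

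Let $\varphi$ be holomorphic near the closed disc, with $\varphi(0)=0$. On the circle $|sH(w)/w^{N+1}|<1$. The argument principle and integration by parts give
\[
\varphi(\xi)+\sum_{z\in Z}\varphi(z)=-\oint\varphi'(w)\log\Big(1-\frac{sH(w)}{w^{N+1}}\Big)\frac{dw}{2\pi{\rm i}}=\sum_{k=1}^\infty\frac{s^k}{k}[w^{k(N+1)-1}]\,\varphi'H^k.
\]
For $\varphi(w)=w$ the right-hand side is the series in \eqref{eq:gamma}. For $\varphi=\log H$ we have $\varphi'H^k=(H^k)'/k$, so that the right-hand side is $(N+1)\Sigma$, with $\Sigma$ the series in \eqref{eq:lambda}. Multiplying $|w|^{N+1}=s|H(w)|$ over the $N+1$ zeros inside the circle now gives $\xi\prod_{z\in Z}|z|=s\,\e^\Sigma$. As $\Pi_W>0$, \eqref{eq:Vieta} yields $\Pi_W=\mu_1\cdots\mu_J\,\xi\,\e^{-\Sigma}$. Thus \eqref{eq:lambda} states that $\Pi_W=\Pi$, and \eqref{eq:gamma} follows from Theorem \ref{Thm:rate} and \eqref{eq:Vieta}.

For the last claim, fix $\lambda<\xi<\eta<\mu_*$. We have $\xi_N\to\mu_*$, and $\Psi_k(n)\leq H(\eta)^k\eta^{-n}$ shows that $\Sigma\to0$ as $N\to\infty$. So the right-hand side of \eqref{eq:lambda} at this $\xi$ eventually exceeds $\lambda$. It is continuous in $\xi$ and tends to $0$ as $\xi\downarrow0$, and therefore takes the value $\lambda$. \hfill$\Box$

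\subsection{Heavy traffic}
\begin{Theorem}\label{Thm:heavy}
Fix $J$ and $\lambda=1$, and let the service rates depend on $N$ such that $N(\mu_j-1)\to\beta_j\in\mathbb R$, $j=1,\ldots,J$. For $\kappa>0$, let $U(\kappa)$ consist of the $J+1$ solutions with largest real parts, counted with multiplicity, of
\[
\e^u\prod_{j=1}^J(\beta_j-u)=\kappa.
\]
There is exactly one $\kappa>0$ with $\sum_{u\in U(\kappa)}u=\sum_j\beta_j$, and for this $\kappa$
\[
\lim_{N\to\infty}N^2\gamma(N)=\frac12\sum_{j=1}^J\beta_j^2-\frac12\sum_{u\in U(\kappa)}u^2.
\]
\end{Theorem}
{\bf Proof} Take $\theta=0$ and put $\widehat P(u)=\e^u\prod_j(\beta_j-u)$. Then $N^JP(1+u/N)\to\widehat P(u)$ locally uniformly. In a fixed right half-plane, $|\e^u|$ and $|1+u/N|^{N+1}$ are bounded away from $0$ for large $N$. For bounded $\kappa$, the solutions of $\widehat P(u)=\kappa$ and of $N^JP(1+u/N)=\kappa$ in that half-plane are therefore uniformly bounded. By Hadamard's factorisation theorem, $\widehat P-\kappa$ has infinitely many zeros.

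Let $\kappa_N\to\kappa>0$. By Hurwitz's theorem, $N(W(\kappa_NN^{-J})-1)$ is bounded, and each of its limit points consists of $J+1$ zeros of $\widehat P-\kappa$ with largest real parts. A limit point is closed under conjugation, because $W(q)$ is, by its uniqueness. On a vertical line $|\widehat P(u)|$ is strictly increasing in $|{\rm Im}\,u|$, so distinct zeros with equal real parts are conjugate. Non-real zeros are simple, since $\widehat P'/\widehat P=1+\sum_j(u-\beta_j)^{-1}$ is not real there. Hence $U(\kappa)$ is unambiguous, and it is the only limit point.

It follows that $N\log\Pi_{W(\kappa N^{-J})}\to\ell(\kappa):=\sum_{u\in U(\kappa)}u$. By Theorem \ref{Thm:rate}, $\ell$ is convex and non-decreasing in $\log\kappa$. As $\widehat P$ has only $J$ zeros, $\ell(\kappa)\to-\infty$ as $\kappa\downarrow0$. So $\ell$ is strictly increasing and takes every real value, which gives the unique $\kappa$. Since $N\log\Pi\to\sum_j\beta_j$, monotonicity shows that the value $q$ of Theorem \ref{Thm:rate} satisfies $N^Jq\to\kappa$. For $W=W(q)$ and large $N$, the equality $\Pi_W=\Pi$ gives
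\[
\gamma(N)=\sum_{j=1}^J(\mu_j-1-\log\mu_j)-\sum_{w\in W}(w-1-\log w).
\]
The result follows by expanding the logarithms to second order. \hfill$\Box$

\section{Examples}\label{sec:4}
In this section $\theta=0$. The first two examples check the results against direct calculations.

\subsection{The single-server queue}
Let $J=1$ and $\lambda=\mu_1=1$. The Bethe solutions have $W=\{\e^{{\rm i}\alpha},\e^{-{\rm i}\alpha}\}$, with $\alpha=(2k-1)\pi/(2N+3)$, $k=1,\ldots,N+1$. We find $\gamma_W=4\sin^2(\alpha/2)$ and $c_W=4\cos^2(\alpha/2)/(2N+3)$. The sum in \eqref{eq:Y} is $\sum\cot^2(\alpha/2)/(2N+3)=N+1$. This agrees with \eqref{eq:Norton}, which is exact for $J=1$.

\subsection{The lowest level}
Let $N=1$, with regular parameters. Then $Z=\{z\}$, the condition $\Pi_W=\Pi$ reads $z+\lambda H(z)=0$, and $\gamma_W=\lambda+z$, $c_W=1/(1+\lambda H'(z))$. A renewal argument gives
\[
\int_0^\infty\e^{-\nu t}p(t)\,dt=\frac{1}{\nu+\lambda-\lambda H(-\nu-\lambda)},
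\]
and this function indeed has poles $-\gamma_W$ with residues $c_W$.

\subsection{Two balanced queues}
Let $J=2$ and $\lambda=\mu_1=\mu_2=1$. For $N=2$, a Bethe solution is a factorisation
\[
w^3(1-w)^2-q=\big(w^3-(3-\gamma)w^2+\delta w-1\big)\big(w^2+(1-\gamma)w+q\big).
\]
Elimination of $\delta$ and $q$ gives $v^6-v^4-4v^3+2v^2-1=0$ for $v=2-\gamma$, which is the characteristic equation of $Q+2I$. Here $\PP(\mathbf Y\leq2)=13/36$, whereas \eqref{eq:Norton} gives $5/11$.

For $N\to\infty$, Theorem \ref{Thm:heavy} leads to the equation $u^2\e^u=\kappa$. For $\kappa>4\e^{-2}$, the upper half of the curve $|u^2\e^u|=\kappa$ is a single arc, along which $2\arg u+{\rm Im}\,u$ increases from $0$ as ${\rm Re}\,u$ decreases. So $U(\kappa)$ consists of the positive solution and the pair $2b(-\cot b\pm{\rm i})$, $0<b<\pi$, at which this phase is $\pm2\pi$. Their sum vanishes when the positive solution is $4b\cot b$, that is, when
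\[
2\cos b\;\e^{3b\cot b}=1,\qquad 0<b<\pi/2.
\]
This gives $b\approx1.3602$ and $\kappa\approx4.33>4\e^{-2}$. Hence
\[
\lim_{N\to\infty}N^2\gamma(N)=4b^2(1-3\cot^2b)\approx6.387.
\]
The birth-death process of Norton's theorem has birth rate $1$ and death rates $n/(n+1)$. Its diffusion limit has generator $f''(x)+f'(x)/x$, and the corresponding decay rate is the square of the first zero of the Bessel function of order $0$, approximately $5.783$.

\section{Concluding remarks}
For queues in series the service rates enter \eqref{eq:det} and \eqref{eq:Y} only through $H$. The arrival rate and the normalising constants therefore do determine the distribution of the cycle maximum, although not by \eqref{eq:Norton}. The resulting symmetry in $\mu_1,\ldots,\mu_J$ agrees with the interchangeability of exponential queues (\cite{Weber}). No expression in these quantities alone can cover general routing. Two parallel queues with service rates $1/2$, each chosen with probability $1/2$ by arrivals at rate $1$, have the same normalising constants as the two balanced queues in series, but $\PP(\mathbf Y\leq1)$ equals $1/3$ instead of $1/4$.

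The sum \eqref{eq:Y} has as many terms as the limited network has states, and we do not claim a bound like that of Corollary \ref{Cor:cost} for $\PP(\mathbf Y\leq N)$ itself. Lemma \ref{Lem:boundary} uses both the series routing and the constant service rates, so that multi-server queues and other routings are not covered.

\begin{thebibliography}{99}
\bibitem{Boucherie} R.J. Boucherie. On the cycle maximum of birth-death processes and networks of queues. arXiv:2205.15929, 2022.
\bibitem{Angius} A. Angius, A. Horv\'ath, S.M. Halawani, O. Barukab, A.R. Ahmad and G. Balbo. Use of flow equivalent servers in the transient analysis of product form queuing networks. In \emph{Analytical and Stochastic Modelling Techniques and Applications}. Springer, 2015.
\bibitem{PW} S. Parekh and J. Walrand. A quick simulation method for excessive backlogs in networks of queues. \emph{IEEE Transactions on Automatic Control}, 34:54--66, 1989.
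\bibitem{GK} P. Glasserman and S.-G. Kou. Analysis of an importance sampling estimator for tandem queues. \emph{ACM Transactions on Modeling and Computer Simulation}, 5:22--42, 1995.
\bibitem{Blanchet} J. Blanchet. Optimal sampling of overflow paths in Jackson networks. \emph{Mathematics of Operations Research}, 38:698--719, 2013.
\bibitem{BLS} J. Blanchet, K. Leder and Y. Shi. Analysis of a splitting estimator for rare event probabilities in Jackson networks. arXiv:1007.5030, 2010.
\bibitem{Sezer2} A.D. Sezer. Approximation of excessive backlog probabilities of two tandem queues. arXiv:1801.04674, 2018.
\bibitem{Sezer} A.D. Sezer. Hitting probabilities of constrained random walks representing tandem networks. arXiv:2105.05474, 2021.
\bibitem{RS} A. R\'akos and G.M. Sch\"utz. Bethe ansatz and current distribution for the TASEP with particle-dependent hopping rates. \emph{Markov Processes and Related Fields}, 12:323--334, 2006.
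\bibitem{DW} A.B. Dieker and J. Warren. Series Jackson networks and noncrossing probabilities. \emph{Mathematics of Operations Research}, 35:257--266, 2010.
\bibitem{PP} V.S. Poghosyan and V.B. Priezzhev. Determinant solution for the TASEP with particle-dependent hopping probabilities on a ring. arXiv:cond-mat/0607751, 2006.
\bibitem{BL} J. Baik and Z. Liu. Fluctuations of TASEP on a ring in relaxation time scale. \emph{Communications on Pure and Applied Mathematics}, 71:747--813, 2018.
\bibitem{GaKr} F.R. Gantmacher and M.G. Krein. \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}. AMS Chelsea, 2002.
\bibitem{Karp} S.N. Karp. Moment curves and cyclic symmetry for positive Grassmannians. \emph{Bulletin of the London Mathematical Society}, 51:900--916, 2019.
\bibitem{DL} B. Derrida and J.L. Lebowitz. Exact large deviation function in the asymmetric exclusion process. \emph{Physical Review Letters}, 80:209--213, 1998.
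\bibitem{Prolhac} S. Prolhac. Riemann surface for TASEP with periodic boundaries. arXiv:2006.15096, 2020.
\bibitem{Kingman} J.F.C. Kingman. A convexity property of positive matrices. \emph{Quarterly Journal of Mathematics}, 12:283--284, 1961.
\bibitem{Weber} R.R. Weber. The interchangeability of $\cdot/M/1$ queues in series. \emph{Journal of Applied Probability}, 16:690--695, 1979.
\end{thebibliography}
\end{document}
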